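\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\PP}{\mathcal P}
\newcommand{\qeq}{\stackrel{?}{=}}

\title{Certifying the Frobenius Form of an Integer Matrix\\ with a Single Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interactive certificate lets a randomized verifier check the result of a
computation by questioning whoever performed it. Dumas and Kaltofen
(ISSAC 2014) gave such certificates for the Frobenius form, the minimal
polynomial and the characteristic polynomial of a dense $n\times n$ integer
matrix $A$, with Monte Carlo verification time and space
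$n^{2+o(1)}(\log\|A\|)^{1+o(1)}$.

We give a short, self-contained proof of their theorem. The difficulty is to
control the primes modulo which the Frobenius form changes. All of them divide
one nonzero minor of the map $Y\mapsto AY-YA$, and the size of that minor is
immediate to bound. No transformation matrix over the rationals has to be
built or estimated. The resulting protocol has three messages, is perfectly
complete, and is sound without cryptographic assumptions. For symmetric $A$ it
also certifies the signature, hence positive semidefiniteness.
\end{abstract}

\section{Introduction}

A client who hands a matrix computation to a remote server would like to check
the answer in about the time needed to read the matrix. For a product of
matrices, Freivalds' test~\cite{Fre79} does this by applying both sides to a
random vector. For spectral data of an integer matrix the task is harder, and
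it matters in exact optimization, where a sum-of-squares proof ends with the
claim that some matrix is positive semidefinite.

Kaltofen, Nehring and Saunders~\cite{KNS11} certified the Frobenius form by
storing similarity transformations modulo many primes. Dumas and
Kaltofen~\cite[Theorem~1]{DK14} let the verifier choose one prime after the
form has been announced. This brings the space, as well as the verification
time, down to $n^{2+o(1)}(\log\|A\|)^{1+o(1)}$ and gives an essentially optimal
interactive certificate for positive semidefiniteness. That is the theorem we
reprove.

The obstacle is that the Frobenius form does not always commute with reduction.
The matrix
$\left[\begin{smallmatrix}0&p\\0&0\end{smallmatrix}\right]$
has invariant factors $1,X^2$ over $\Q$, but $X,X$ modulo $p$. At such a
\emph{bad} prime a false claim may pass, and the true claim fails. The proof
in~\cite{DK14} leaves the analysis of the primes to \cite[Theorem~4]{KNS11}, and
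does not spell out what an honest prover does when challenged with a bad one.
The usual way to count bad primes is to construct a transformation matrix from
Krylov vectors and to bound its size; see Giesbrecht~\cite{Gie94} and Giesbrecht
and Storjohann~\cite{GS02}.

We replace that construction by a dimension count. If the Frobenius form
changes modulo $p$, then the space of matrices commuting with $A$ gets larger.
This space is the kernel of $Y\mapsto AY-YA$, a linear map whose entries are
about as small as those of $A$. So every bad prime divides one minor of that
map, an integer of $O(n^2\log(n\|A\|))$ bits. The existence of this integer
gives soundness. It is also short enough to be sent to the verifier, which
gives perfect completeness.

The ingredients are classical. The formula for the dimension of the commuting
matrices is due to Frobenius (see~\cite[Ch.~VIII]{Gan59}). Ranks of maps
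$Y\mapsto AY-YB$ were used to study similarity in families by
Wasow~\cite{Was62}, Ohm and Schneider~\cite{OS64} and Friedland~\cite{Fri80},
and to decide similarity by Byrnes and Gauger~\cite{BG77}. The outline of the
protocol, a modular similarity checked by Freivalds' test, is that
of~\cite{KNS11,DK14}. Our contribution is to base its whole analysis on the one
minor.

Section~\ref{sec:notions} fixes the model. Section~\ref{sec:ints} bounds the bad
primes, gives the certificate and derives the application to signatures. The
blackbox rank certificate, which forms a second and independent part
of~\cite{DK14}, is not treated here; simpler versions of it are
in~\cite{Ebe15,DKLP20}.

\section{Notions of certificate}\label{sec:notions}

\subsection{Interactive certificates}

We use the model of \cite[Section~2.3]{DK14}. The prover, Peggy, sends a
\emph{commitment} containing her claimed result. The verifier, Victor, sends a
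random \emph{challenge}. Peggy sends a \emph{response}, and Victor runs a Monte
Carlo test. Such a protocol is an \emph{interactive certificate} when it is
\begin{enumerate}
\item[i.] \emph{perfectly complete}: an honest Peggy is accepted with
  probability~$1$;
\item[ii.] \emph{sound}: the probability of accepting a false result can be
  made as small as desired, whatever Peggy does;
\item[iii.] \emph{efficient}: checking is cheaper than any known way of
  computing the result.
\end{enumerate}
Here Victor's time and space will be essentially linear in the size of a dense
input. We write $\|A\|=\max(2,\max_{i,j}|A_{ij}|)$.

\subsection{Related certificates}

Later work certifies minimal polynomials, characteristic polynomials and
determinants of blackbox matrices over large fields~\cite{DKTV16}, as well as
rank profiles and signatures~\cite{DKLP20}; see the survey~\cite{Dum18}. These
protocols do not give the full Frobenius form over the integers, and we use none
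of them. As in~\cite{DK14}, the challenge below is a public random choice, so
the Fiat--Shamir heuristic~\cite{FS86} can be used to remove the interaction.
Our statements concern the interactive protocol only.

\section{An essentially optimal certificate over the integers}\label{sec:ints}

We take from textbooks the following facts \cite[Ch.~VI--VII]{Gan59}. Let $B$
be an $n\times n$ matrix over a field $\K$. There are unique monic polynomials
$b_1\mid b_2\mid\dots\mid b_n$, the \emph{invariant factors}, such that $B$ is
similar to the block diagonal matrix of their companion matrices. This matrix is
the \emph{Frobenius form} of $B$; a factor equal to $1$ contributes an empty
block. The product
\[
  d_k(B)=b_1\cdots b_k
\]
is the monic gcd of the $k\times k$ minors of $XI-B$. The minimal polynomial of
$B$ is $b_n$, and its characteristic polynomial is $d_n(B)$.

\subsection{All bad primes divide one minor}

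Let $c(B)$ be the dimension of $\{Y\in\K^{n\times n}: BY=YB\}$.

\begin{lemma}[Frobenius]\label{lem:frob}
  $c(B)=n+2\sum_{k=1}^{n-1}\deg d_k(B)$.
\end{lemma}
\begin{proof}
  The matrices commuting with $B$ are the endomorphisms of the $\K[X]$-module
  $\bigoplus_i\K[X]/(b_i)$. A homomorphism $\K[X]/(b_i)\to\K[X]/(b_j)$ is
  given by the image of $1$, which can be any element killed by $b_i$. These
  elements form a space of dimension $\deg\gcd(b_i,b_j)=\deg b_{\min(i,j)}$.
  Sum over $i$ and $j$.
\end{proof}

From now on $A\in\Z^{n\times n}$ has invariant factors $a_1,\dots,a_n$ over $\Q$
and characteristic polynomial $\chi$, and $A_p$ is its reduction modulo a
prime~$p$. The $a_i$ and the $d_k(A)$ are monic divisors of $\chi$, so they lie
in $\Z[X]$ by Gauss's lemma.

\begin{lemma}\label{lem:bad}
  \begin{enumerate}
  \item[(a)] For every prime $p$ we have $c(A_p)\ge c(A)$. If equality holds,
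    the invariant factors of $A_p$ are $a_1,\dots,a_n$ reduced modulo $p$.
  \item[(b)] There is an integer $1\le\Delta\le(2n\|A\|)^{n^2}$ such that
    equality holds for every prime $p\nmid\Delta$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) The polynomial $d_k(A)$ divides every $k\times k$ minor of $XI-A$, and it
  does so in $\Z[X]$ because it is monic. Hence $d_k(A)\bmod p$ divides
  $d_k(A_p)$, and $\deg d_k(A)\le\deg d_k(A_p)$. By Lemma~\ref{lem:frob},
  $c(A)\le c(A_p)$, and equality forces these degrees to agree for all $k<n$.
  They always agree for $k=n$. In that case $d_k(A_p)=d_k(A)\bmod p$ for all
  $k$, and the invariant factors are the successive quotients.

  (b) Let $L$ be the $n^2\times n^2$ integer matrix of $Y\mapsto AY-YA$, and let
  $r$ be its rank. Let $\Delta$ be the absolute value of a nonzero $r\times r$
  minor of $L$, with $\Delta=1$ if $r=0$. If $p\nmid\Delta$, then $L$ still has
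  rank $r$ modulo $p$, so $c(A_p)=n^2-r=c(A)$. Since
  \[
    (AY-YA)_{ij}=\sum_k A_{ik}Y_{kj}-\sum_k Y_{ik}A_{kj},
  \]
  each row of $L$ has $\ell_1$-norm at most $2n\|A\|$. The absolute value of a
  determinant is at most the product of the $\ell_1$-norms of its rows.
\end{proof}

\subsection{Interactive certificate for the Frobenius form}

Put
\[
  \beta=\lceil\log_2(2n\|A\|)\rceil,\qquad N=n^2\beta,
\]
and let $\PP$ consist of the first $M$ primes, where $M$ is the least power of
two with $M\ge16N$.

Peggy commits to polynomials $f_1,\dots,f_n$ and $g$, which she claims are
$a_1,\dots,a_n$ and $\chi$, and to an integer $D$ whose prime divisors she is
excused from answering. The commitment is \emph{well formed} if
\begin{itemize}
\item the $f_i$ and $g$ are monic in $\Z[X]$, and $\sum_i\deg f_i=\deg g=n$;
\item their coefficients have absolute value at most $2^{n\beta}$, and
  $1\le D\le2^N$.
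\end{itemize}
Victor rejects as soon as he sees that a message has the wrong format or size.
We denote by $F$ the block diagonal matrix of the companion matrices of the
$f_i$. The protocol is in Figure~\ref{fig:frob}.

\begin{figure}[htbp]
\centering\small
\fbox{$
\begin{array}{llcl}
  & \textit{Peggy} & & \textit{Victor}\\
  \textit{Input} & & A\in\Z^{n\times n} & \\ \hline
  \rule{0pt}{4ex}
  \textit{Commitment} & f_i=a_i,\ g=\chi,
    & \xrightarrow{\ 1:\ f_1,\dots,f_n,\,g,\,D\ } & \text{well formed?}\\
  & D=\Delta & & \\[1ex]
  \textit{Challenge} & & \xleftarrow{\qquad 2:\ p\qquad}
    & p\in\PP\text{ uniformly at random}\\
  & & & \text{if } p\mid D\text{, stop and accept}\\[1ex]
  \textit{Response} & S,T\in\F_p^{n\times n},
    & \xrightarrow{\quad\ \ 3:\ S,\,T\quad\ \ }
    & v\in\{0,1\}^n\text{ uniformly at random}\\
  & ST=I, & & \text{check modulo }p:\\
  & AS=SF & & \quad f_1\mid\dots\mid f_n,\quad g\qeq f_1\cdots f_n,\\
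  & & & \quad S(Tv)\qeq v,\quad A(Sv)\qeq S(Fv)
\end{array}
$}
\caption{Certificate for the Frobenius form $F$, the minimal polynomial $f_n$
and the characteristic polynomial $g$}\label{fig:frob}
\end{figure}

\begin{theorem}\label{thm:main}
  For every $A\in\Z^{n\times n}$, the protocol of Figure~\ref{fig:frob} is an
  interactive certificate for the Frobenius form, the minimal polynomial and the
  characteristic polynomial of $A$. It is perfectly complete. With $k$
  independent challenges sent in parallel, a false result is accepted with
  probability at most $(5/8)^k$. For each challenge the certificate occupies
  $O(N)$ bits, and Victor uses $N(\log N)^{O(1)}$ bit operations and space. All
  these costs are within
  \[
    n^{2+o(1)}(\log\|A\|)^{1+o(1)}.
  \]
\end{theorem}
\begin{proof}
  \emph{Completeness.} The eigenvalues of $A$ have modulus at most $n\|A\|$.
  So the coefficients of the $a_i$ and of $\chi$ are bounded by
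  $(1+n\|A\|)^n\le2^{n\beta}$. Also $\Delta\le2^N$, so the honest commitment is
  well formed. If $p\mid\Delta$, Victor accepts. Otherwise $F\bmod p$ is the
  Frobenius form of $A_p$ by Lemma~\ref{lem:bad}. Then $S$ and $T$ exist, and
  all checks succeed for every~$v$.

  \emph{Soundness.} Fix a well formed commitment with
  $(f_1,\dots,f_n,g)\ne(a_1,\dots,a_n,\chi)$. One of the polynomials $f_i-a_i$
  or $g-\chi$ has a coefficient $e\ne0$, and $|e|\le2^{n\beta+1}\le2^{2N}$.
  The nonzero integer $D\Delta e$ has absolute value at most $2^{4N}$, so it has
  at most $4N$ prime divisors. Hence $p\nmid D\Delta e$ with probability at
  least $3/4$.

  Take such a $p$ and any response, and suppose that the checks on the
  polynomials succeed. If $ST=I$ and $AS=SF$ modulo $p$, then the $f_i\bmod p$
  are the invariant factors of $A_p$, by uniqueness. Lemma~\ref{lem:bad} then
  gives $f_i\equiv a_i$ for all $i$, and so $g\equiv\chi\pmod p$. This
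  contradicts $p\nmid e$. Therefore one of $ST-I$ and $AS-SF$ has a nonzero
  column modulo $p$. Of two vectors $v$ that differ only in the corresponding
  coordinate, at most one lies in its kernel. So Victor rejects with probability
  at least $1/2$.

  Altogether he accepts with probability at most
  $\frac14+\frac34\cdot\frac12=\frac58$. With $k$ challenges, the vectors are
  independent given the primes and the responses. The probability of acceptance
  is then at most $2^{-j}$, where $j$ counts the challenges not dividing
  $D\Delta e$, and the mean of $2^{-j}$ is at most $(5/8)^k$.

  \emph{Complexity.} By Chebyshev's estimate the $M$-th prime is $O(M\log M)$
  \cite[Theorem~9]{HW08}. So Victor can list $\PP$ by sieving, in
  $N(\log N)^{O(1)}$ bit operations, and $p$ has $O(\log N)=O(\beta)$ bits. The
  input, the commitment and the response thus have $O(N)$ bits each. Victor
  reduces the first two modulo $p$ by long division. His checks are six
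  matrix-vector products, together with divisions and multiplications of
  polynomials of total degree $n$. With schoolbook methods they take $O(n^2)$
  operations in $\F_p$. The total is $N(\log N)^{O(1)}$, and
  $N=O(n^2(\log n+\log\|A\|))$ gives the stated bound.
\end{proof}

\begin{remark}[A cheaper prover]
  Like \cite[Theorem~1]{DK14}, Theorem~\ref{thm:main} places no bound on Peggy's
  work. Still, she can avoid computing $\Delta$. For a tuple $h$ of $n$ monic
  polynomials of total degree $n$, write
  $c(h)=n+2\sum_{k<n}\deg(h_1\cdots h_k)$.

  In place of $D$, Peggy commits to a prime $q\in\PP$ and to matrices $S_0,T_0$
  showing that $f\bmod q$ is the tuple of invariant factors of $A_q$. Any
  $q\nmid\Delta$ will do, so a random $q$ works with probability at least
  $15/16$. She answers every challenge $p$ with the invariant factors $h$ of
  $A_p$ and matching matrices $S,T$. Victor applies the divisibility and matrix
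  checks of Figure~\ref{fig:frob} to both claims. He also requires that
  \[
    c(h)>c(f)\qquad\text{or}\qquad
    \bigl(h\equiv f\ \text{ and }\ g\equiv h_1\cdots h_n \pmod p\bigr).
  \]
  An honest Peggy always passes, by Lemma~\ref{lem:bad}(a). For a false result,
  define $e$ as above and let $p\nmid\Delta e$. If one of the two modular claims
  is false, Victor rejects with probability at least $1/2$. If both are true,
  then $c(f)=c(A_q)\ge c(A)=c(h)$ and $h_i\equiv a_i\pmod p$ for all $i$, so the
  displayed requirement fails. The bounds of Theorem~\ref{thm:main} therefore
  still hold. Beyond computing the result, Peggy now needs only an expected
  constant number of Frobenius forms, with their transformation matrices, modulo
  primes of $O(\log N)$ bits.
\end{remark}

\subsection{Signature and positive semidefiniteness}

The last step is the one taken in \cite[Corollary~1]{KNS11} and
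in~\cite[Section~3.2]{DK14}.

\begin{corollary}
  The signature of a symmetric matrix $A\in\Z^{n\times n}$ has an interactive
  certificate with the bounds of Theorem~\ref{thm:main}. So do the positive or
  negative definiteness and semidefiniteness of $A$.
\end{corollary}
\begin{proof}
  Certify $\chi$ by Theorem~\ref{thm:main}. All its roots are real, and for such
  a polynomial Descartes' rule is exact: the number of positive roots, with
  multiplicity, is the number of sign changes in the sequence of nonzero
  coefficients. The multiplicity of $0$ is the index of the lowest nonzero
  coefficient, and the remaining roots are negative. Victor finds these three
  numbers in one pass over~$\chi$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BG77} C.~I. Byrnes and M.~A. Gauger.
Characteristic free, improved decidability criteria for the similarity problem.
\emph{Linear and Multilinear Algebra} 5 (1977), 153--158.

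\bibitem{Dum18} J.-G. Dumas.
Proof-of-work certificates that can be efficiently computed in the cloud.
arXiv:1806.11293, 2018.

\bibitem{DK14} J.-G. Dumas and E.~Kaltofen.
Essentially optimal interactive certificates in linear algebra.
In \emph{Proc.\ ISSAC 2014}, 146--153. arXiv:1401.4567.

\bibitem{DKLP20} J.-G. Dumas, E.~Kaltofen, D.~Lucas and C.~Pernet.
Elimination-based certificates for triangular equivalence and rank profiles.
\emph{J. Symbolic Comput.} 98 (2020), 246--269. arXiv:1909.05692.

\bibitem{DKTV16} J.-G. Dumas, E.~Kaltofen, E.~Thom\'e and G.~Villard.
Linear time interactive certificates for the minimal polynomial and the
determinant of a sparse matrix.
In \emph{Proc.\ ISSAC 2016}, 199--206. arXiv:1602.00810.

\bibitem{Ebe15} W.~Eberly.
A new interactive certificate for matrix rank.
Technical Report 2015-1078-11, University of Calgary, 2015.

\bibitem{FS86} A.~Fiat and A.~Shamir.
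How to prove yourself: practical solutions to identification and signature
problems. In \emph{Proc.\ CRYPTO '86}, LNCS 263, 186--194.

\bibitem{Fre79} R.~Freivalds.
Fast probabilistic algorithms.
In \emph{Proc.\ MFCS 1979}, LNCS 74, 57--69.

\bibitem{Fri80} S.~Friedland.
On pointwise and analytic similarity of matrices.
\emph{Israel J. Math.} 35 (1980), 89--108.

\bibitem{Gan59} F.~R. Gantmacher.
\emph{The Theory of Matrices}, vol.~1. Chelsea, 1959.

\bibitem{Gie94} M.~Giesbrecht.
Fast algorithms for rational forms of integer matrices.
In \emph{Proc.\ ISSAC 1994}, 305--311.

\bibitem{GS02} M.~Giesbrecht and A.~Storjohann.
Computing rational forms of integer matrices.
\emph{J. Symbolic Comput.} 34 (2002), 157--172.

\bibitem{HW08} G.~H. Hardy and E.~M. Wright.
\emph{An Introduction to the Theory of Numbers}, 6th ed.
Oxford University Press, 2008.

\bibitem{KNS11} E.~Kaltofen, M.~Nehring and B.~D. Saunders.
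Quadratic-time certificates in linear algebra.
In \emph{Proc.\ ISSAC 2011}, 171--176.

\bibitem{OS64} J.~Ohm and H.~Schneider.
Matrices similar on a Zariski-open set.
\emph{Math. Z.} 85 (1964), 373--381.

\bibitem{Was62} W.~Wasow.
On holomorphically similar matrices.
\emph{J. Math. Anal. Appl.} 4 (1962), 202--206.

\end{thebibliography}
\end{document}
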